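# Minimax Semiparametric Regression Pursuit with Many Nonlinear Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model pursuit is the problem of deciding which covariates in an additive regression act linearly. We determine, up to a factor $n^{o(1)}$, the smallest departure from linearity at which this can be done without error. We assume that at most $s$ of $p\le n/\log^5n$ components are nonlinear, that they have Hölder smoothness $d>1/2$, that the errors are sub-Gaussian, and that the covariate distribution is unknown with bounded concurvity. The threshold is
$$n^{-2d/(4d+1)}+\min\{1,\sqrt s\,(s/n)^d\}.$$
A polynomial-time stepwise method attains it, and is optimal up to a constant when the first term dominates by a power of $n$. The second term cannot be avoided even if the joint density of the covariates converges uniformly to one. It also determines the minimax exponent for the linear coefficients when the structure is known, and it rules out adaptation to unknown smoothness over a range of $s$.

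**Keywords:** Concurvity; Information percolation; Minimax separation; Model-pursuit consistency; Partially linear additive model.

## 1. Introduction

Let $(y_i,x_{i1},\dots,x_{ip})$, $1\le i\le n$, be independent and identically distributed, with covariates in $[0,1]^p$ and
$$y_i=\mu+\sum_{j=1}^p\beta_jx_{ij}+\sum_{j\in S}g_j(x_{ij})+\varepsilon_i. \tag{1}$$
Each $g_j$ is nonzero and orthogonal in $L_2[0,1]$ to $1$ and $x$. The coefficients $\mu$ and $\beta_j$ are unrestricted. Thus $S$ is the set of covariates with nonlinear effects, and model pursuit asks for $S$.

Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) showed that $S$ can be learned by penalization. The latter authors proved consistency and an oracle property for the group minimax concave penalty. They take $p$ fixed, and their signal condition requires $\|g_j\|_2$ to be of larger order than the estimation rate $n^{-d/(2d+1)}$. They leave open the data-driven choice of tuning parameters. Lian, Liang and Ruppert (2015) gave sufficient conditions in high dimensions.

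Sharp results are available for the related problem of variable selection in white noise, where the components are observed separately (Butucea and Stepanova 2017). There the threshold is the testing rate $n^{-2d/(4d+1)}$ up to logarithms, whatever the number of components. The closest work with dependent covariates is Wahl (2014), who obtained sufficient conditions for an exhaustive search. Least squares methods of that kind need fewer basis functions than observations, which restricts $s$. To our knowledge, it has not been shown whether the restriction belongs to the method or to the problem. Gregory, Mammen and Wahl (2016) and Ferrere, Gamboa and Loubes (2026) study estimation under dependent designs.

We show that the restriction belongs to the problem. Put
$$r_n=\Big(\frac{\sqrt{\log 2p}}{n}\Big)^{2d/(4d+1)},\qquad b_n=\sqrt s\,\Big(\frac sn\Big)^d .$$
Under conditions (A1)–(A3) of Section 4, we prove the following.

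1. The minimax threshold for recovering $S$ is $r_n+\min(1,b_n)$, up to a factor $n^{o(1)}$. It is attained in polynomial time, without an irrepresentable condition or any smoothness of the design.
2. When $S$ is known or has been recovered, the minimax error for a linear coefficient is $n^{-1/2}+b_n$, up to the same factor, provided $b_n\le1$.
3. For large $s$, a rule that is valid at one smoothness level can be forced to lose a power of $n$ at a higher level. No data-driven tuning avoids this loss.

The main work is the lower bound. We construct a covariate distribution in which the sign of an effect reaches the data only through a long chain of latent variables. We then apply the information-percolation inequality of Polyanskiy and Wu (2020), see also Abbe and Boix-Adserà (2020). Hard examples with an unknown design have been built for other functionals by Kong and Valiant (2018), Aronow and Lopatto (2026) and Lu (2026). The idea of hiding a parameter behind many matched low-order statistics comes from that line of work. The exchange step of our algorithm follows Jain, Tewari and Dhillon (2011).

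Section 2 defines the statistics we use and Section 3 gives the algorithm. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Regression pursuit at two resolutions

### 2.1. Spline approximation

A test of one component should use few basis functions, to keep its variance small. The adjustment for the other components should use many, because their approximation errors accumulate. We therefore use two resolutions.

The inputs are a bound $s$ on $|S|$, an error level $\alpha\in[1/n,1/2]$, and a tuning parameter $\tau\ge\ell_\alpha:=\log(2p/\alpha)$. Let $K$ and $m$ be the largest powers of two with
$$K\le \frac{n}{s\log^5n},\qquad m\le\min\{K,\ \tau^2/\ell_\alpha\}.$$
Let $\mathcal S_m$ be the piecewise polynomials of degree $\lceil d\rceil$ on $m$ equal subintervals of $[0,1]$. Using orthogonal complements in $L_2[0,1]$, define the coarse and fine spaces
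$$V=\mathcal S_m\ominus\operatorname{span}\{1,x\},\qquad V^+=\mathcal S_K\ominus\mathcal S_m .$$
Put $D=\dim V$, and write $V_j,V_j^+$ for these spaces in the variable $x_j$.

### 2.2. Profile least squares

We identify a function with its vector of values at the sample, and $|\cdot|$ denotes the Euclidean norm. For $T,U\subset\{1,\dots,p\}$, let
$$W(T,U)=\operatorname{span}\{1,x_1,\dots,x_p\}+\sum_{j\in T}V_j^++\sum_{j\in U}V_j\ \subset\mathbb R^n .$$
Let $P(T,U)$ be the projection onto this space and $Q(T,U)=I-P(T,U)$. Define
$$\mathrm{RSS}(T,U)=|Q(T,U)y|^2,\qquad \hat\sigma^2(T,U)=\frac{\mathrm{RSS}(T,U)}{\operatorname{rank}Q(T,U)},$$
$$\Pi_j(T,U)=P(T,U\cup\{j\})-P(T,U\setminus\{j\}).$$
Thus $|\Pi_j(T,U)y|^2$ is the sum of squares due to the coarse part of covariate $j$.

## 3. Computation

Fix an integer $a_1\ge2$ and a number $a_2\ge2$. Start with $T=\emptyset$ and $k=s$, and repeat the following stage while $k\ge1$.

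1. Form $U$ by adding any $a_1k$ indices to $T$. If at most $a_1k$ are available, take $U=\{1,\dots,p\}$ and go to step 3.
2. Let $j^*\notin U$ maximize $|\Pi_j(T,U)y|^2$, and put $U^+=U\cup\{j^*\}$. Let $i^*\in U^+\setminus T$ minimize $|\Pi_i(T,U^+)y|^2$. If $\mathrm{RSS}(T,U^+\setminus\{i^*\})<\mathrm{RSS}(T,U)-\tau$, replace $U$ by $U^+\setminus\{i^*\}$ and repeat this step.
3. Put $T'=\{j\in U:|\Pi_j(T,U)y|^2>\hat\sigma^2(T,U)D+a_2\tau\}$. Replace $T$ by $T'$ and $k$ by $\lfloor k/2\rfloor$.

The output $\hat S$ is the final $T$. We will show that $k$ bounds the number of misclassified covariates throughout.

Under the conditions below, every residual sum of squares is at most $|\sum_{j\in S}g_j+\varepsilon|^2=O_P(ns)$. Each exchange lowers it by at least $\tau\ge1$. The algorithm therefore needs $O_P(nsp\log 2s)$ least squares fits.

## 4. Theoretical properties

Fix $d>1/2$ and $B>1$, and let $1\le s\le p\le n/\log^5n$. The Hölder norm of order $d$ is the largest of the sup norms of the derivatives of orders $0,\dots,\lceil d\rceil-1$ and the Hölder constant of the last of these, with exponent $d-\lceil d\rceil+1$. We use the following conditions.

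**(A1)** The errors are independent of the covariates, with mean zero, variance $\sigma^2\ge B^{-2}$ and $P(|\varepsilon_i|>t)\le2e^{-t^2/(2B^2)}$.

**(A2)** $|S|\le s$, and each $g_j$, $j\in S$, has Hölder norm at most $B$ and satisfies $\|g_j\|_2\ge\rho$.

**(A3)** For every $f=\mu+\sum_jf_j(x_j)$ with $\int_0^1f_j=0$,
$$B^{-1}\Big(\mu^2+\sum_j\|f_j\|_2^2\Big)\le Ef^2\le B\Big(\mu^2+\sum_j\|f_j\|_2^2\Big).$$

Condition (A3) bounds the concurvity. It holds whenever the joint density lies between $1/B$ and $B$. Let $\mathcal P_d(s,\rho)$ be the class of distributions satisfying (1) and (A1)–(A3). The minimax threshold is
$$\rho^*=\inf\Big\{\rho:\ \inf_{\check S}\sup_{\mathcal P_d(s,\rho)}P(\check S\ne S)\le1/4\Big\}.$$
Positive constants $c,C$ depend only on $d$ and $B$. We write $\Lambda_n=\exp\sqrt{\log n\,\log\log n}$, which is $n^{o(1)}$.

**Theorem 1.** *There are $a_1,a_2,a_3$, depending only on $d$ and $B$, with the following property. If*
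$$\sqrt{\tau/n}\ \ge\ \Big(\frac{\sqrt{\ell_\alpha}}{n}\Big)^{2d/(4d+1)}+b_n\log^{6d}n\qquad\text{and}\qquad n\rho^2\ge a_3\tau, \tag{2}$$
*then $P(\hat S\ne S)\le\alpha+o(1)$ uniformly over $\mathcal P_d(s,\rho)$.*

Taking $\alpha=1/n$ gives model-pursuit consistency. Even for fixed $p$, the theorem recovers components that are smaller than the estimation rate by a power of $n$.

**Theorem 2.** *For all large $n$,*
$$\rho^*\ge c\,\{r_n+\min(1,b_n)\Lambda_n^{-C}\}.$$
*This remains true if the errors are known to be $N(0,1)$ and the covariates are known to have a continuous joint density $\pi$ with $\sup|\pi-1|\le C/\log n$.*

For $s\asymp n^\gamma$ with $0\le\gamma<1$, Theorems 1 and 2 and the trivial bound $\rho^*\le B$ give the full phase diagram. Put
$$\gamma_d=\frac{2d(4d-1)}{(2d+1)(4d+1)}.$$

| Number of nonlinear components | Threshold $\rho^*$ |
|---|---|
| $\gamma<\gamma_d$ | of exact order $r_n$ |
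| $\gamma_d\le\gamma<2d/(2d+1)$ | $n^{-d+\gamma(d+1/2)+o(1)}$ |
| $\gamma\ge2d/(2d+1)$ | $n^{-o(1)}$ |

For $d=2$ the transitions occur at $s=n^{28/45}$ and $s=n^{4/5}$.

We turn to the linear coefficients. Let $\hat\beta_1=w'y$ be the coefficient of $x_1$ in the least squares fit on $W(\hat S,\hat S)$, and let $\hat\sigma=\hat\sigma(\hat S,\hat S)$. Below, $c_0$ is any sufficiently small positive constant.

**Theorem 3.** *(i) Under the conditions of Theorem 1 with $\alpha=1/n$, uniformly over $\mathcal P_d(s,\rho)$,*
$$\hat\beta_1-\beta_1=O_P(n^{-1/2}+b_n\log^{5d}n).$$
*If $\sqrt n\,b_n\log^{5d}n\to0$, then $(\hat\beta_1-\beta_1)/(\hat\sigma|w|)\to_dN(0,1)$.*

*(ii) For large $n$ and every estimator $\check\beta_1$, even one that is given $S$, some distribution in $\mathcal P_d(s,c_0)$ with $1\notin S$ satisfies*
$$P\big(|\check\beta_1-\beta_1|\ge c\{n^{-1/2}+\min(1,b_n)\Lambda_n^{-C}\}\big)\ge1/3.$$

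Part (i) is an undersmoothing argument in the manner of Donald and Newey (1994). Part (ii) shows that its exponent is optimal. With separated components, root-$n$ estimation is thus possible for $\gamma<(2d-1)/(2d+1)$ and impossible for larger $\gamma$, even for the oracle.

The last result concerns data-driven tuning.

**Theorem 4.** *Let $s\ge n^{(2d-1)/(2d+1)}$ and let $n$ be large. Suppose that a rule $\check S$ has error probability at most $1/4$ on $\mathcal P_d(s,c_0)$. Then it has error probability at least $2/3$ at some distribution satisfying (A1), (A3) and $|S|\le s$, in which $g_j(x)=\vartheta_j\cos2\pi x$ and*
$$\min(b_n,n^{-1/4})\Lambda_n^{-C}\le|\vartheta_j|\le2c_0\qquad\text{for all }j\in S.$$

For example, take $s\asymp n^{1/2}$. If $d=2$ is known, the threshold is $n^{-4/9}$ up to a logarithm. A rule that must also work for large Lipschitz components can miss a cosine of size $n^{-1/4-o(1)}$. So neither BIC nor any other criterion attains both thresholds.

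## 5. Concluding remarks

With an unknown design, each nonlinear component can be resolved on about $n/s$ intervals. The unresolved parts have total norm about $b_n$, and our lower bounds show that they can imitate an effect of another covariate of nearly that size.

Theorems 1, 2 and 4 also apply to variable selection in the sparse additive model of Huang, Horowitz and Wei (2010). There one deletes the linear terms, requires only $\int g_j=0$, and takes $V=\mathcal S_m\ominus\operatorname{span}\{1\}$. The same proofs then allow $p$ to be any fixed power of $n$, with $s\le n/\log^5n$.

Some questions remain. When $b_n$ dominates, our bounds differ by the factor $\Lambda_n^C$. The algorithm needs a bound on $s$ and constants that depend on $B$, and we have not studied it numerically. Theorem 4 does not settle the behavior of BIC for fixed $p$.

## Appendix

### Proof of Theorem 1

Constants $C'$ may also depend on $a_1$. We work on the event of Lemma 1 below, with $a=a_1+3$.

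*Approximation.* Write $g_j=g_j^0+g_j^1+g_j^2$, where $g_j^0$ and $g_j^1$ are the $L_2$ projections on $V$ and $V^+$. Taylor's theorem gives $\|g_j-g_j^0\|_2\le Cm^{-d}$ and $\|g_j^2\|_2\le CK^{-d}$. By (2) and the choice of $m$ and $K$,
$$\sqrt{D\ell_\alpha}+\ell_\alpha+nm^{-2d}+nsK^{-2d}\log n\le C\tau. \tag{3}$$
Hence $\|g_j^0\|_2\ge\rho/2$ for $j\in S$ if $a_3$ is large. By (A3) and Markov's inequality, $|\sum_{j\in S}g_j^2|^2\le\tau$ with probability $1-O(1/\log n)$. Condition on a design with this property, and let $f=y-\varepsilon$.

*Noise.* Let $H$ be a fixed positive semidefinite matrix with $\|H\|\le C$. The Hanson–Wright inequality (Rudelson and Vershynin 2013) bounds $|\varepsilon'H\varepsilon-\sigma^2\operatorname{tr}H|$ by $C(\sqrt t\|H\|_F+t\|H\|)$ with probability at least $1-2e^{-t}$. The term $f'H\varepsilon$ is sub-Gaussian with variance factor $Cf'Hf$. So, with probability at least $1-4e^{-t}$,
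$$|y'Hy-\sigma^2\operatorname{tr}H-f'Hf|\le\tfrac12f'Hf+C(\sqrt{t\operatorname{tr}H}+t). \tag{4}$$

Consider triples $(T,U,J)$ with $|S\cup T\cup U|\le as$ and either $J\subset U$ or $J\subset S\setminus U$. Put $k'=\max(1,|T\triangle S|,|U\triangle S|,|J|)$. At most $(2p)^{3k'}$ triples have a given $k'$. By Lemma 2(i), we may apply (4) to $\sum_{j\in J}\Pi_j(T,U)$ and to $Q(T,U)$, with $t=8k'\ell_\alpha$. All these inequalities hold together with probability at least $1-\alpha$. With $Z_j=|\Pi_jy|^2-\sigma^2D$, they and (3) give
$$\tfrac12\sum_{j\in J}|\Pi_jf|^2-Ck'\tau\le\sum_{j\in J}Z_j\le\tfrac32\sum_{j\in J}|\Pi_jf|^2+Ck'\tau. \tag{5}$$
The rest of the proof is deterministic.

*Signal.* Suppose that a stage begins with $|T\triangle S|\le k$, as the first one does. Each set $U$ or $U^+$ in that stage differs from $S$ in at most $(a_1+2)k$ indices, and its union with $S$ has at most $as$ elements. Let $E(U)=n\sum_{j\in S\setminus U}\|g_j^0\|_2^2$. Decompose $f=f_0+f_1+f_2$, where
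$$f_1=\sum_{j\in S\setminus U}g_j^0,\qquad f_2=\sum_{j\in S\setminus T}g_j^1+\sum_{j\in S}g_j^2 .$$
Then $f_0\in W(T,U)$, $|f_1|^2\le CE(U)$ and $|f_2|^2\le Ck\tau$. Also, $\Pi_jf_0=\Pi_jg_j^0$ for $j\in S\cap U$, and $\Pi_jf_0=0$ otherwise. Lemma 2 now gives
$$\sum_{j\in S\setminus U}|\Pi_jf|^2\ge cE(U)-Ck\tau,\qquad\sum_{j\in U\setminus S}|\Pi_jf|^2\le C\{E(U)+k\tau\}, \tag{6}$$
$$\sum_{j\in J}|\Pi_jf|^2\ge cn\rho^2|J|-C\{E(U)+k\tau\}\qquad(J\subset S\cap U). \tag{7}$$

*Exchange.* We claim that $E(U)\le C'k\tau$ on entering step 3. This is trivial if $U=\{1,\dots,p\}$. Otherwise, the stopping rule gives
$$Z_j(T,U)\le Z_i(T,U^+)+\tau\qquad\text{for all }j\notin U,\ i\in U^+\setminus T .$$
Average over $i\in U^+\setminus(T\cup S)$, a set of at least $(a_1-1)k$ elements. By (5), (6) and $E(U^+)\le E(U)$,
$$Z_j(T,U)\le\frac{CE(U)}{(a_1-1)k}+C\tau .$$
Sum over the at most $k$ indices $j\in S\setminus U$, and use (5) and (6) again:
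$$cE(U)-Ca_1k\tau\le\frac{CE(U)}{a_1-1}+Ck\tau .$$
The claim follows once $a_1$ is fixed large enough.

*Pruning.* We have $\operatorname{rank}Q\ge n/2$ and $|Qf|^2\le C'k\tau$. Since $Ds=o(n)$, (3) and (4) give
$$D|\hat\sigma^2-\sigma^2|\le C'\big(Ds/n+\sqrt{Ds/n}\big)\tau\le\tau$$
for large $n$. Thus retained indices have $Z_j>(a_2-1)\tau$, and discarded indices have $Z_j\le(a_2+1)\tau$.

The set $T'\triangle S$ is the union of $J_1=T'\setminus S$, $J_2=S\setminus U$ and $J_3=(S\cap U)\setminus T'$. By (5)–(7) and the claim,
$$(a_2-1)\tau|J_1|\le C'k\tau,\qquad n\rho^2|J_2|\le C'k\tau,\qquad\{cn\rho^2-(a_2+C)\tau\}|J_3|\le C'k\tau .$$
Choose $a_2$ and then $a_3$ so large that each set has at most $k/6$ elements. Then $|T'\triangle S|\le\lfloor k/2\rfloor$. By induction, $\hat S=S$. ∎

**Lemma 1.** *Fix $a\ge1$. With probability tending to one uniformly under (A3), every*
$$f=\mu+\sum_{j=1}^p\beta_j(x_j-\tfrac12)+\sum_{j\in I}f_j,\qquad f_j\in V_j+V_j^+,\quad|I|\le as,$$
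*satisfies $cn\|f\|^2\le|f|^2\le Cn\|f\|^2$ and $\max_if(x_i)^2\le o(1)|f|^2$. Here $\|f\|^2=\mu^2+\sum\beta_j^2/12+\sum\|f_j\|_2^2$, and $c,C$ do not depend on $a$.*

### Proof of Lemma 1

Multiply the $K$ Walsh functions by the normalized Legendre polynomials evaluated at $Kx\bmod1$. The products form an orthonormal basis of $\mathcal S_K$ that is bounded by $C$. If $K\ge2$, replace $\operatorname{sign}(x-\frac12)$ by $\sqrt{12}(x-\frac12)$. These two functions have inner product $\sqrt3/2$, so the new basis has a bounded condition number.

Combine these bases over $j$, keeping one constant function. We obtain at most $n^2$ bounded features whose second moment matrix has eigenvalues in $[c,C]$, by (A3). Each $f$ in the lemma uses $N_0=O(n/\log^5n)$ of them.

Rudelson and Zhou (2013) prove the following for independent copies of a vector in $\mathbb R^{N_1}$ with bounded entries and sparse eigenvalues bounded below. If $n\ge CN_0\log N_1\log^3(CN_0\log N_1)$, then with probability at least $1-2e^{-cn/N_0}$ the ratio of empirical to population norm lies in $[1/2,3/2]$ for all $N_0$-sparse linear combinations. This gives the first assertion. The second follows from $f(x)^2\le CN_0\|f\|^2$. ∎

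**Lemma 2.** *On the event of Lemma 1, the following hold whenever $|S\cup T\cup U|\le as$.*

*(i) The matrices $\sum_{j\in U}\Pi_j$ and $\sum_{j\in S\setminus U}\Pi_j$ have norm at most $C$.*

*(ii) For $j\in S\cup U$ and $v\in V_j$, $|\Pi_jv|^2\ge cn\|v\|_2^2$. In particular, $\Pi_j$ has rank $D$.*

*(iii) If $v=\sum_{j\in S\setminus U}v_j$ with $v_j\in V_j$, then $\sum_{j\in S\setminus U}|\Pi_jv|^2\ge cn\sum\|v_j\|_2^2$.*

### Proof of Lemma 2

For $v\in V_j$, $|\Pi_jv|$ is the distance from $v$ to $W(T,U\setminus\{j\})$, so (ii) follows from Lemma 1.

For $j\in S\setminus U$ the range of $\Pi_j$ is $QV_j$. Lemma 1 gives $|Q\sum v_j|^2\asymp n\sum\|v_j\|_2^2$, with sums over $S\setminus U$. Part (iii) follows from $|Qv|^2=\sum\langle\Pi_jv,Qv_j\rangle$ and the Cauchy–Schwarz inequality. For $z\in\mathbb R^n$, write $\Pi_jz=Qv_j$. Then
$$\sum|\Pi_jz|^2=\Big\langle z,Q\sum v_j\Big\rangle\le C|z|\Big(\sum|\Pi_jz|^2\Big)^{1/2},$$
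which proves (i) for $S\setminus U$.

For $j\in U$, let $v_j$ be the $V_j$-component of $P(T,U)z$. Then $\Pi_jz=\Pi_jv_j$, and $\sum_{j\in U}|\Pi_jz|^2\le Cn\sum\|v_j\|_2^2\le C|z|^2$. ∎

### Proof of Theorem 2

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)$ and odd about $1/2$, with $|\psi|\le1$ and $\int x\psi(x)\,dx=0$. Put $c_\psi=\int\psi^2$. We treat the two terms separately.

The first uses the classical second moment argument (Ingster and Suslina 2003). Take a uniform design and $N(0,1)$ errors. Let $M=\lceil(n/\sqrt{\log2p})^{2/(4d+1)}\rceil$ and $a=c_1M^{-d}$, with $c_1$ small. Compare the zero regression function with
$$g=a\sum_{k=1}^Mu_k\psi(Mx_j-k+1),$$
where $j$ and the signs $u_k$ are uniform. For two such functions, the product of the likelihood ratios has null expectation $(Ee^{gg'})^n\le\exp(nEgg'+na^4)$. Here $Egg'=0$ if $j\ne j'$, and $Egg'=a^2c_\psi M^{-1}\sum u_ku_k'$ otherwise. Averaging bounds the second moment of the mixture likelihood ratio by
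$$e^{na^4}\big[1+p^{-1}\{e^{n^2a^4/(2M)}-1\}\big]\le e^{na^4}\big[1+p^{-1}\{(2p)^{c_1^4}-1\}\big]\le e^{na^4}(1+2c_1^4).$$
Since $na^4\to0$, every rule has maximal error probability at least $1/3$. As $\|g\|_2\asymp r_n$, we get $\rho^*\ge cr_n$.

If $s<n^{(2d-1)/(2d+1)}$, then $b_n\le n^{-1/2}$ and the second term is dominated by the first. If $s>n^{2d/(2d+1)}$, we may reduce $s$ to the integer part of that bound, where $b_n\asymp1$. So it suffices to treat the range of Lemma 3 below.

Apply that lemma with $v(x)=\cos2\pi x$ and $\kappa=\kappa_n$. Under both $\mathbb M_1$ and $\mathbb M_{-1}$, add to the response the fixed function
$$\beta v(x_1)+F(x),\qquad F(x)=2c_0\sum_{j=2}^s\cos2\pi x_j .$$
This does not change the total variation distance. Components $2,\dots,s$ now have Hölder norm at most $1$ and $L_2$ norm at least $c_0$. The first component is $2\beta\cos2\pi x$ under one mixture and zero under the other. The two values of $S$ differ, so every rule has maximal error probability at least $1/2-o(1)$ on $\mathcal P_d(s,|\beta|)$. ∎

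**Lemma 3.** *Let $n^{(2d-1)/(2d+1)}\le s\le n^{2d/(2d+1)}$, and let $v$ be continuous with $|v|\le1$. For large $n$ there is $\kappa_n$, with $b_n\Lambda_n^{-C}\le\kappa_n=o(1)$, such that each $\kappa\in(0,\kappa_n]$ admits a number $\beta$ and a random collection $(\pi,g_2,\dots,g_s)$ with these properties:*

- *$\kappa\Lambda_n^{-C}\le|\beta|\le\kappa$;*
- *$\pi$ is a continuous density on $[0,1]^p$ with $\sup|\pi-1|\le C/\log n$;*
- *each $g_j$ is orthogonal to $1$ and $x$, with Hölder norm at most $1/2$ and sup norm $o(1)$.*

*Moreover, for $\omega\in\{-1,0,1\}$, let $\mathbb M_\omega$ be the law of $n$ observations from*
$$x\sim\pi,\qquad y=\omega\Big\{\beta v(x_1)+\sum_{j=2}^sg_j(x_j)\Big\}+N(0,1),$$
*averaged over the random collection. Then*

*(a) $\mathrm{TV}(\mathbb M_1,\mathbb M_{-1})\to0$;*

*(b) if $\kappa\le n^{-1/4}/\log^2n$, then $\mathrm{TV}(\mathbb M_1,\mathbb M_0)\to0$.*

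### Proof of Lemma 3

*Step 1: construction.* Put $q=s-1$, $\lambda=qc_\psi$, $\ell=\log n$, and
$$L=\Big\lceil\sqrt{\ell/\log\ell}\Big\rceil,\quad\delta=\ell^{-4},\quad N=\lceil3\cdot81^L\ell\rceil,\quad R=\frac{8N^2n^{2/L}}{c_\psi^2},\quad M=\Big\lceil\frac{Rn}q\Big\rceil .$$
For large $n$ we have $2\le L\le\sqrt\ell$, $R\le\Lambda_n^C$ and $M\le n$. Also, $R$ exceeds every fixed power of $\ell$. Let $\kappa_n=c\sqrt{q/L}\,M^{-d}$ with $c$ small. Then $\kappa_n\ge b_n\Lambda_n^{-C}$. The range of $s$ and the condition $d>1/2$ give
$$\kappa\le R^{-d},\qquad\kappa/q\le R^{-d}q^{d-1/2}n^{-d}\le R^{-d}n^{-1/2}. \tag{8}$$

The covariates $x_{s+1},\dots,x_p$ will be uniform and independent of everything else, so we omit them. Write $z=(x_2,\dots,x_s)$ and $v=v(x_1)$. Let $u_{jk}$ be independent and uniform on $\{\pm1\}^L$, and define
$$G_j(x)=\lambda^{-1/2}\sum_{k=1}^M\psi(Mx-k+1)u_{jk},\qquad G(z)=\sum_{j=2}^sG_j(x_j),\qquad A(\eta)=\log\int e^{\eta'G(z)}dz .$$
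Under Lebesgue measure the $G_j$ are independent and symmetric, with $|G_j|^2\le L/\lambda$. Hoeffding's lemma gives
$$0\le A(\eta)\le\frac{L|\eta|^2}{2c_\psi},\qquad\operatorname{Leb}\{|G|_\infty>\ell\}\le e^{-c\ell^2}. \tag{9}$$

Let $\Gamma$ be the $L\times(L-1)$ matrix with columns $e_l+e_{l+1}$. Set
$$t=\kappa(I+\delta^2\Gamma\Gamma')^{-1}e_L,\qquad\beta=-\delta t_1,\qquad g_j=t'G_j .$$
Since $|t|\le\kappa$, the bumps of $g_j$ have height at most $\kappa\sqrt{L/\lambda}\le cM^{-d}/\sqrt{c_\psi}$. So $g_j$ has the stated properties. The matrix $I+\delta^2\Gamma\Gamma'$ is tridiagonal, with off-diagonal entries $\delta^2$ and determinant at most $3^L$. Cramer's rule gives $|t_1|\ge\kappa\delta^{2L-2}3^{-L}$, and hence $|\beta|\ge\kappa\Lambda_n^{-C}$.

For $h\in\mathbb R^{L-1}$ put $\eta_0=\delta(ve_1+\Gamma h)$. Let $\bar G$ be $G$ with each coordinate clipped to $[-\ell,\ell]$, and let $\phi$ denote a standard normal density. Define $\pi$ as the $(x_1,z)$-marginal of the density proportional to
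$$\phi(h)\,1\{|h|_\infty\le\ell\}\exp\big\{\eta_0'\bar G-A(\eta_0)+\tfrac12(\beta v+t'\bar G)^2\big\}. \tag{10}$$
When $|h|_\infty\le\ell$, we have $|\eta_0|\le3\ell^{-11/4}$ and $|\bar G|\le\ell^{5/4}$. The exponent in (10) is then $O(1/\ell)$, so $\pi$ has the stated properties.

*Step 2: reversing the regression.* Take $\omega=1$, fix $u$, and retain $h$ as an auxiliary variable. Let $\mathcal E=\{|h|_\infty\le\ell,\ |y|\le\ell,\ |G|_\infty\le\ell\}$. By (9) and (10), $\mathcal E^c$ has probability at most $e^{-c\ell^2}$. On $\mathcal E$, the density of $(x_1,z,h,y)$ is proportional to
$$J=\phi(h)\phi(y)\exp\{\beta vy+\eta'G-A(\eta_0)\},\qquad\eta=\eta_0+yt .$$

Now define a second law, which we call the reversed model. Draw independently a uniform $x_1$, a standard normal $\tilde h\in\mathbb R^{L-1}$, and a centered normal $y$ with inverse variance $1-|t|^2-\delta^2|\Gamma't|^2$. Put $h=\tilde h+\delta y\Gamma't$, and draw $z$ from the density $e^{\eta'G(z)-A(\eta)}$. Expanding the square and using $\beta=-\delta t_1$ shows that this law has density proportional to $Je^{-\Delta}$, where
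$$\Delta=\{A(\eta)-|\eta|^2/2\}-\{A(\eta_0)-|\eta_0|^2/2\}.$$
It also gives $\mathcal E^c$ probability at most $e^{-c\ell^2}$. For $h$ and $y$ this is a normal tail bound. For $G$ it follows from (9) and the Cauchy–Schwarz inequality, because $|\eta|\le\ell^{-2}$ when $|h|_\infty$ and $|y|$ are at most $\ell$.

Let $\Sigma_u=(qM)^{-1}\sum_{j,k}u_{jk}u_{jk}'$. By the symmetry of $G_j$, for $|\eta|\le1$,
$$\nabla A(\eta)=\sum_j\frac{\int G_j\sinh(\eta'G_j)}{\int\cosh(\eta'G_j)}=\Sigma_u\eta+O(qL^2/\lambda^2).$$
Since $E\|\Sigma_u-I\|_F^2\le L^2/(qM)\le\ell/n$, we have $\|\Sigma_u-I\|\le\ell/\sqrt n$ with probability $1-o(1)$. For such $u$, (8) gives
$$\sup_{\mathcal E}|\Delta|\le C\ell\kappa\,(\ell n^{-1/2}+\ell/q)\le C\ell^2R^{-d}n^{-1/2}=o(n^{-1/2}).$$
The two laws conditioned on $\mathcal E$ therefore have squared Hellinger distance $o(1/n)$. It follows that $\mathbb M_1$ is within $o(1)$ in total variation of the reversed model for $n$ observations, averaged over $u$.

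The law $\mathbb M_{-1}$ is the image of $\mathbb M_1$ under $y\mapsto-y$. Also, $(I+\delta^2\Gamma\Gamma')t=\kappa e_L$. So for $\omega=\pm1$ we may use the following description. The variables $x_{i1},y_i,\tilde h_i$ are independent, with a law that does not depend on $\omega$ or $u$. Given them and $u$, the $x_{ij}$, $2\le j\le s$, are independent with densities proportional to $\exp\{\eta_i'G_j(x)\}$, where
$$\eta_i=\delta v(x_{i1})e_1+\delta\sum_{l=1}^{L-1}\tilde h_{il}(e_l+e_{l+1})+\omega\kappa y_ie_L . \tag{11}$$

*Step 3: reduction to noisy products of signs.* Let $\omega$ be a uniform sign. Condition on all $x_{i1}$, $y_i$ and $|\tilde h_{il}|$. We may assume that $|y_i|\le\ell$ and $|\tilde h_{il}|\le\ell$ for all $i$ and $l$.

We build a multigraph whose vertices carry signs. It has *cell vertices* $u_{jkl}$, *row vertices* $\operatorname{sign}(\tilde h_{il})$, the vertex $\omega$, and a vertex $o$ with sign $+1$. For $x$ in the $k$th of the $M$ cells, (11) gives
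$$\eta_i'G_j(x)=\sum_e\theta_e\xi_e .$$
The sum runs over the $2L$ edges of the path
$$o,\ u_{jk1},\ \operatorname{sign}(\tilde h_{i1}),\ u_{jk2},\ \dots,\ \operatorname{sign}(\tilde h_{i,L-1}),\ u_{jkL},\ \omega .$$
Here $\xi_e$ is the product of the signs at the ends of $e$. The weight $\theta_e$ depends only on $x$ and the conditioning variables, and $|\theta_e|\le\lambda^{-1/2}\le1$.

For each $(i,j)$, draw $N$ independent uniform proposals $x$. For each proposal, add its $2L$ edges to the graph. On each edge observe, independently, $Y_e\in\{\pm1\}$ with mean $\xi_e\tanh\theta_e$. Accept a proposal if all its $Y_e$ equal $1$ and an independent coin with success probability $\prod_e(\cosh\theta_e/\cosh1)$ succeeds. The acceptance probability is
$$(2\cosh1)^{-2L}\exp\{\eta_i'G_j(x)\}\ge81^{-L}.$$
Thus the first accepted proposal has exactly the law of $x_{ij}$. The chance that some pair $(i,j)$ has no accepted proposal is at most $n^2e^{-3\ell}$. Up to an error $o(1)$, the sample is therefore a function of the conditioning variables, the proposals, the coins and $Y=(Y_e)$.

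Condition also on the proposals and coins, which are independent of all the signs. The number of proposals in a given cell is binomial with mean $nN/M\ge N$. By Chernoff's bound, with probability $1-o(1)$ none of the $qM$ cells receives more than $2nN/M$. We assume this from now on.

*Step 4: percolation.* We use Theorems 1 and 2 of Polyanskiy and Wu (2020) in the following form. Give the vertices of a finite multigraph independent uniform signs, and observe $Y$ as above. Open each edge independently with probability $\tanh^2\theta_e$. For a vertex $a$ and a vertex set $\mathcal V$, the mutual information satisfies
$$I(\text{sign of }a;\ Y,\text{ signs on }\mathcal V)\le\log2\cdot P(\text{an open path joins }a\text{ to }\mathcal V). \tag{12}$$
Flipping all signs leaves the law of $Y$ unchanged, so (12) also holds when the sign of $o\in\mathcal V$ is fixed at $+1$.

In our graph, each edge is open with probability at most $1/\lambda$. The sum of these probabilities over the edges at a vertex is at most
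$$\frac{2N}{c_\psi}\ \text{ at a row vertex},\qquad\frac{4nN}{M\lambda}\le\frac{4N}{c_\psi R}\ \text{ at a cell vertex},\qquad\frac{nN}{c_\psi}\ \text{ at }\omega .$$
The product of the first two bounds is $\zeta=n^{-2/L}$, which is at most $1/2$ for large $n$.

The interior of a self-avoiding path from $\omega$ to $o$ alternates between cell and row vertices. It starts at level $l=L$ and ends at level $1$, and each row vertex changes the level by at most one. So it contains $r\ge L$ cell vertices. The expected number of open paths with $r$ cell vertices is at most $n\zeta^r$. By (12),
$$I(\omega;Y)\le\sum_{r\ge L}n\zeta^r\le2/n .$$
Pinsker's inequality and Steps 2 and 3 now prove (a).

*Step 5: proof of (b).* Fix $\omega=1$, and condition on $|y_i|$ in place of $y_i$. Replace the vertex $\omega$ by $n$ vertices with signs $\chi_i=\operatorname{sign}(y_i)$. An edge at such a vertex is open with probability at most $\kappa^2\ell^2/\lambda$.

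Apply the chain rule for mutual information, and use (12) with $a=\chi_i$ and $\mathcal V=\{o\}\cup\{\chi_{i'}:i'\ne i\}$. Stop each path when it first reaches $\mathcal V$. A path to $o$ has at least $L$ cell vertices, while a path to another $\chi_{i'}$ has two of the weaker edges. Therefore
$$I(\chi_1,\dots,\chi_n;Y)\le n\sum_{r\ge L}\zeta^r+n\kappa^4\ell^4\sum_{r\ge1}\zeta^r\to0 .$$
So replacing the signs of the responses by fresh uniform signs changes the reversed mixture by $o(1)$ in total variation. By Step 2, the same is true of $\mathbb M_1$.

After this replacement in $\mathbb M_1$, the conditional law of $y$ given $(u,x)$ is $\frac12N(f,1)+\frac12N(-f,1)$, where $f=\beta v+t'G$. Its chi-square divergence from $N(0,1)$ is $\cosh(f^2)-1$. With probability $1-o(1)$, $|f|\le2\kappa\ell^{5/4}$ at all sample points. The divergences then sum to $O(n\kappa^4\ell^5)=o(1)$. This proves (b). ∎

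### Proof of Theorem 3

(i) By Theorem 1, it suffices to study the fit on $W(S,S)$. For this fit $w$ depends only on the design, and
$$\hat\beta_1-\beta_1=w'\varepsilon+w'\sum_{j\in S}g_j^2,$$
where $g_j^2$ is the remainder defined in the proof of Theorem 1. Since $w\in W(S,S)$ represents the coefficient of $x_1$, Lemma 1 gives $|w|^2\le C/n$ and $\max_i|w_i|/|w|\to0$. By (A3),
$$\Big|\sum_{j\in S}g_j^2\Big|=O_P(\sqrt n\,b_n\log^{5d}n).$$
This proves the rate. If the last bound tends to zero, the bias is $o_P(|w|)$, and (4) gives $\hat\sigma/\sigma\to1$ in probability. The Berry–Esseen theorem, applied conditionally on the design, gives the normal limit.

(ii) The term $n^{-1/2}$ follows by comparing $\beta_1=\pm cn^{-1/2}$ with $S=\emptyset$. For the other term, reduce to the range of Lemma 3 as in the proof of Theorem 2. Apply Lemma 3(a) with $v(x)=x$ and $\kappa=\kappa_n$, and add $F$ to the response. Both mixtures are then supported on $\mathcal P_d(s,c_0)$ with $S=\{2,\dots,s\}$. They have $\beta_1=\pm\beta$, and their total variation distance tends to zero. ∎

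### Proof of Theorem 4

Reduce $s$ to at most $n^{2d/(2d+1)}$ as before. Apply Lemma 3(b) with $v(x)=\cos2\pi x$ and $\kappa=\min(\kappa_n,n^{-1/4}/\log^2n)$. Add $F(x)-\beta v(x_1)$ to the response.

Then $\mathbb M_1$ becomes a mixture of members of $\mathcal P_d(s,c_0)$ with $S=\{2,\dots,s\}$. Under it, $\check S=\{2,\dots,s\}$ with probability at least $3/4$. The same event has probability at least $3/4-o(1)$ under the shifted $\mathbb M_0$.

Under the shifted $\mathbb M_0$, the regression function is $F(x)-\beta\cos2\pi x_1$, so $S=\{1,\dots,s\}$. Also, $|\beta|\ge\min(b_n,n^{-1/4})\Lambda_n^{-C}$. Some design in this mixture therefore gives the required distribution. ∎
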